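# Fair Computational Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based definitions of two-party differential privacy compare a protocol with a trusted party that hands each participant a noisy answer. Generic protocols fall short of this ideal, because a participant may take its answer and leave. We ask whether the noise added for privacy can also buy complete fairness, and show that it often can. Assuming oblivious transfer, every efficiently computable monotone integer function of sensitivity one has a fully secure protocol whose honest outputs follow the geometric (discrete Laplace) mechanism. Beyond choosing its database, a cheater can only reweight the other party's noise by a factor $e^{\pm\eta}$, for any prescribed inverse polynomial $\eta$. The simulation error is negligible.

We then classify all counting queries of constant dimension. Each one either has such a protocol, with error $O(1/\epsilon)$ and exponential tails, or forces every fair protocol to make a linear error with non-negligible probability. Set-intersection size is of the first kind, and Hamming distance is of the second.

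## 1 Introduction

Two institutions that keep records about the same people may agree to compute a joint statistic, provided that no record is exposed. Each of them also expects to receive the answer. An institution that can look at the result, and then decide whether its partner gets it, has an advantage that privacy guarantees do not address.

Differential privacy [1] is the accepted way to protect the records. It can be achieved without a curator by evaluating a private mechanism inside a secure protocol [2, 3]. Mironov, Pandey, Reingold, and Vadhan [4] gave the computational definitions that this requires. They showed that two parties can then estimate the Hamming distance between $n$-bit vectors with constant error, whereas without cryptography the error is about $\sqrt n$ [5]. Their strongest notion, SIM$^+$-CDP, is motivated by a trusted party who evaluates the mechanism and answers both participants. The generic protocols that instantiate it, however, are only secure with abort.

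There is an apparent reason for this: Cleve [6] proved that complete fairness is impossible in general without an honest majority. But a private computation is not tied to one functionality, since any mechanism that is private and accurate will do. We ask *for which statistics this freedom makes complete fairness possible, and at what cost in accuracy*. We are not aware of earlier work on this question.

**Fairness from noise.** The geometric mechanism itself has no fully secure protocol, even for the sum of two counts (Section 4.3). We therefore allow one party to attach a *tag* to its database. Without a tag, the mechanism is unchanged. A tag may reweight the other party's output distribution, in a way that depends on both inputs, but only by a factor $e^{\pm\eta}$ at each point. We call the resulting functionality a *tilt* of the mechanism. In the language of [4], the two are mutually dense, so a tilt inherits the tail bounds of the mechanism up to a factor $e^\eta$.

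Our main positive result gives a condition under which a private mechanism has a fully secure tilt (Section 3). Privacy is used as a resource in the proof. Because adjacent databases have nearly the same output distribution, the effect of an abort can be passed along a path of databases and absorbed by the noise.

**A dichotomy for counting queries.** A counting query has the form $h_g(x,y)=\sum_k g(x_k,y_k)$ for a fixed table $g$ with entries in $\mathbb Z^d$. Call $g$ *dominated* if every linear combination of its $d$ coordinates has a row that is entrywise largest and a column that is entrywise largest. We show that this condition decides the question (Section 4). The negative half holds for all functionalities, with arbitrary tags and with no privacy requirement. Figure 1 summarizes the results.

| Function | Error of a fair protocol | Source |
|---|---|---|
| Monotone, sensitivity one (intersection size, union size, maximum matching) | $O(1/\epsilon)$, exponential tails | Corollary 1 |
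| Dominated counting query (also pooled histograms) | $O(1/\epsilon)$, exponential tails | Theorem 2, Claim I |
| Any other counting query (Hamming distance, contingency tables) | $\Omega(n)$ with probability $\Omega(1/r)$, in $r$ rounds | Theorem 2, Claim II |
| Any counting query | $O(\epsilon^{-1}\log(1/\xi))$ except with probability $\xi$, in $\mathrm{poly}(\kappa,n,1/\xi)$ rounds | Corollary 2 |

**Fig. 1.** Accuracy of fair, $\epsilon$-differentially private two-party computation with security parameter $\kappa$.

The sizes of the intersection and of the union can thus each be computed fairly. They cannot be computed fairly together, since their difference is the Hamming distance.

**Complete vs partial fairness.** Gordon, Hazay, Katz, and Lindell [7] discovered that some nontrivial functions can be computed with complete fairness. Asharov [8] explained their criterion geometrically and showed that it helps for one party to have more inputs than the other. Finite Boolean functions with a common output were then characterized [9], and Daza and Makriyannis [10] treated further finite functions. These works concern domains of constant or polynomial size, while ours are exponential. We use the protocol of [7], and its idea of a simulator that compensates for an abort through the input it submits. What is new is the construction of the compensating inputs from differential privacy.

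Gordon and Katz [11] achieve $1/p$-security, for any polynomial $p$, for all functionalities of polynomial range. This covers the mechanisms studied here, but it allows an arbitrary failure with probability $1/p$. We remove that failure for intersection size and show that it cannot be removed for Hamming distance. Our lower bounds use Cleve's backup values. The one in Section 4.3 applies the attack of [12, 13], while the one in Section 4.2 needs a different attack, on correlated inputs.

## 2 Definitions

**Mechanism $M$.** Alice holds $x\in X=\Sigma^n$ and Bob holds $y\in Y=\Gamma^n$, for finite alphabets $\Sigma$ and $\Gamma$. Databases are *adjacent* if they differ in at most one position. A mechanism assigns to each pair a distribution $M(x,y)$ on a finite set $\mathcal R$. We treat distributions as vectors, and inequalities between them are pointwise.

**Parameter $\kappa$.** The size $n$ is polynomially bounded in the security parameter $\kappa$. Honest parties run in probabilistic polynomial time (PPT). Adversaries and distinguishers are non-uniform PPT. A mechanism is *explicit* if $|\mathcal R|\le\mathrm{poly}(\kappa)$ and the vector $M(x,y)$ is rational and computable in polynomial time. We ignore the exponentially small error of sampling from such a vector. Throughout, $0<\epsilon\le1$, and $\eta$ is a rational with $1/\mathrm{poly}(\kappa)\le\eta\le1$.

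Following [4], we say that $\mu$ is *$K$-dense* in $\nu$ if $\mu\le K\nu$. They are *mutually $K$-dense* if also $\nu\le K\mu$.

**Definition 1 ($\epsilon$-DP).** *$M$ is $\epsilon$-DP if replacing $x$ or $y$ by an adjacent database changes $M(x,y)$ to a distribution that is mutually $e^\epsilon$-dense with it.*

Let $h\colon X\times Y\to\mathbb Z^d$ change by at most $\Delta$ in $\ell_1$ norm under such a replacement. The *geometric mechanism* [14] adds to each coordinate of $h(x,y)$ an independent integer $Z$ with $\Pr[Z=k]\propto e^{-\epsilon|k|/\Delta}$. It then clamps the result to a fixed box containing the range of $h$. This mechanism is $\epsilon$-DP, and its $\ell_\infty$ error exceeds $\alpha$ with probability at most $2d\,e^{-\epsilon\alpha/\Delta}$. We take $e^{-\epsilon/\Delta}$ to be a rational of polynomial length, so the mechanism is explicit when $d$ and $\Delta$ are constant and $h$ is efficiently computable.

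**Definition 2 (Full security).** *In the ideal execution of a two-output functionality $F$, the honest party submits its input and the corrupted party submits any input it chooses. Both then receive their outputs, and there is no abort. A protocol is* fully secure *for $F$ if it is correct when both parties are honest, and for every adversary there is a simulator with the following property. For all inputs and advice, the pair (adversary's view, honest output) is computationally indistinguishable from the pair (simulator's output, honest output) in the ideal execution.*

Our protocols have PPT simulators. Our lower bounds allow unbounded ones, as SIM$^+$-CDP does.

A *tagged domain* for Bob is a set $W\supseteq Y$ with a map $w\mapsto\bar w\in Y$ that is the identity on $Y$. We think of $w$ as the database $\bar w$ together with a tag. Tagged domains for Alice are defined in the same way.

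**Definition 3 (Fair protocol).** *A protocol is $(\alpha,\xi)$-fair for $h$ if it is fully secure for some functionality on tagged domains in which, on all inputs $(u,w)$, each output is within $\ell_\infty$ distance $\alpha$ of $h(\bar u,\bar w)$ with probability at least $1-\xi$.*

This definition is permissive, which strengthens the lower bounds. The functionalities that we construct are much more constrained.

**Definition 4 (Tilt).** *An $\eta$-tilt of $M$ is a functionality on $X\times W$ that gives Bob a sample from $M(x,\bar w)$ and gives Alice an independent sample from a distribution $T(x,w)$, where*

1. *$T(x,y)=M(x,y)$ for all $y\in Y$;*
2. *$T(x,w)$ and $M(x,\bar w)$ are mutually $e^\eta$-dense for all $w\in W$.*

**What a tilt guarantees.** Suppose that $M$ is $\epsilon$-DP, that a protocol is fully secure for an $\eta$-tilt of $M$, and that the honest party uses no tag. The adversary's view is then simulated from one sample of $M$, so the protocol is $\epsilon$-SIM-CDP for each party, with no loss in $\epsilon$.

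The guarantee can also be read without tags. Deleting the simulator's tag gives an ideal execution in which both parties receive independent samples of $M$, and the two ideal executions are mutually $e^\eta$-dense. Hence an efficiently recognizable event of probability $p$ in the untagged ideal execution has real probability at most $e^\eta p+\mathrm{negl}(\kappa)$.

## 3 Fair protocols from dense mixtures

We first isolate the property of a mechanism that we need.

**Definition 5 (Tour).** *An $(N,K)$-tour for $M$ is a pair of efficiently computable sequences $x^1,\dots,x^N$ and $y^1,\dots,y^N$, in which consecutive databases are adjacent, such that every $M(x,y)$ is $K$-dense in both*
$$\Phi_x=\frac1N\sum_{j}M(x,y^j)\qquad\text{and}\qquad\Psi_y=\frac1N\sum_jM(x^j,y).$$

**Theorem 1.** *Assume that oblivious transfer exists. Let $M$ be an explicit $\epsilon$-DP mechanism with an $(N,K)$-tour, for polynomially bounded integers $N$ and $K$. Then some $\eta$-tilt of $M$ has a fully secure protocol. After one secure computation with abort, the protocol takes $O(\kappa NK^2/\eta)$ rounds.*

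We construct the tilt in Section 3.1, give the protocol in Section 3.2, and draw two consequences in Section 3.3.

### 3.1 Spreading a perturbation along a path

The following lemma says that a small perturbation of a mixture can be realized by small perturbations of its components, *without changing their weights*. This matters because the simulator must choose the weights without knowing $x$, while the perturbation it needs depends on $x$.

**Lemma 1.** *Let $\mu_1,\dots,\mu_N$ be distributions with $\mu_{j-1}\le3\mu_j$ for $j\ge2$, and let $\Phi$ be their average. For a vector $\sigma$ supported on the support of $\Phi$, let $\|\sigma\|$ be the least $\beta$ with $|\sigma|\le\beta\Phi$. There are linear maps $L_1,\dots,L_N$ such that, whenever the entries of $\sigma$ sum to zero, so do those of each $L_j\sigma$, and*
$$\frac1N\sum_jL_j\sigma=\sigma,\qquad |L_j\sigma|\le5N\|\sigma\|\,\mu_j .$$

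*Proof.* Let $f=\sigma/\Phi$ on the support of $\Phi$, and let $C_j=\sum_{k\le j}\mathbb E_{\mu_k}[f]$. Then $C_0=C_N=0$ and $|C_j|\le N\|\sigma\|$. Define
$$L_j\sigma=(f-C_j)\,\mu_j+C_{j-1}\,\mu_{j-1},$$
where the last term is absent for $j=1$. The entries of this vector sum to $\mathbb E_{\mu_j}[f]-C_j+C_{j-1}=0$. In the sum over $j$ the terms $C_j\mu_j$ cancel, leaving $Nf\Phi=N\sigma$. Finally, $|L_j\sigma|\le(1+N+3N)\|\sigma\|\mu_j$. □

Fix $x$. Since $M$ is $\epsilon$-DP and $e^\epsilon\le3$, the lemma applies to $\mu_j=M(x,y^j)$, whose average is $\Phi_x$. Write $L^x_j$ for the resulting maps. Define $\lambda\in(0,1)$ by
$$\frac{\lambda}{1-\lambda}=\theta:=\frac{\eta}{20NK^2}.$$

**Tags.** Let $W_0=Y$ and $W_{k+1}=Y\cup([N]\times W_k\times\mathcal R)$, so that $W_k\subseteq W_{k+1}$. The database underlying a triple $(j,w,b)$ is $y^j$. The simulator will submit this triple when a Bob with input $w$ aborts on seeing $b$. Triples are nested because a cheating Bob may himself use a tagged input.

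Set $T(x,y)=M(x,y)$ for $y\in Y$, and define recursively
$$T\bigl(x,(j,w,b)\bigr)=M(x,y^j)+\theta\,\frac{M(x,\bar w)(b)}{\Psi_{\bar w}(b)}\;L^x_j\bigl(\Phi_x-T(x,w)\bigr).\tag{1}$$
The fraction, with $0/0$ read as $0$, lies in $[0,K]$ by Definition 5.

**Lemma 2.** *For all $x$, all $k$, and all $w\in W_k$:*

*(a) $T(x,w)$ is a distribution, and it is mutually $e^\eta$-dense with $M(x,\bar w)$.*

*(b) For every $b\in\mathcal R$, with $p=(1-\lambda)\Psi_{\bar w}(b)$ and $q=\lambda M(x,\bar w)(b)$,*
$$p\cdot\frac1N\sum_jT\bigl(x,(j,w,b)\bigr)+q\cdot T(x,w)=(p+q)\,\Phi_x.\tag{2}$$

*(c) For every $\ell\geq 0$ there is $w^{[\ell]}\in W_\ell$, efficiently computable from $w$ alone and with the same underlying database, such that $\|T(x,w)-T(x,w^{[\ell]})\|\le K4^{-\ell}$.*

*Proof.* (a) We show by induction that the entries of $T(x,w)$ sum to one and that
$$|T(x,w)-M(x,\bar w)|\le\tfrac\eta2M(x,\bar w).\tag{3}$$
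This is trivial on $Y$. If it holds for $w$, then $0\le T(x,w)\le2K\Phi_x$, so $\|\Phi_x-T(x,w)\|\le2K$. By Lemma 1, the second term of (1) has entries summing to zero. Its absolute value is at most $\theta K\cdot5N\cdot2K\cdot M(x,y^j)=\frac\eta2M(x,y^j)$. This completes the induction. Density follows from $e^{-\eta}\le1-\eta/2$ and $1+\eta/2\le e^\eta$.

(b) If $p=0$ then $q=0$, and there is nothing to prove. Otherwise the coefficient of $L_j^x$ in (1) equals $q/p$. By Lemma 1, the average of (1) over $j$ is $\Phi_x+\frac qp(\Phi_x-T(x,w))$, which gives (2).

(c) Put $w^{[0]}=\bar w$. For $\ell\ge1$ put $y^{[\ell]}=y$ and $(j,w,b)^{[\ell]}=(j,w^{[\ell-1]},b)$. The case $\ell=0$ follows from (3) and $\|M(x,\bar w)\|\le K$. If $w$ and $w'$ have the same underlying database, then (1), Lemma 1, and $\|M(x,y^j)\|\le K$ give
$$\bigl\|T(x,(j,w,b))-T(x,(j,w',b))\bigr\|\le5N\theta K^2\,\|T(x,w)-T(x,w')\|.$$
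Since $5N\theta K^2\le1/4$, the claim follows by induction on $\ell$. □

We take Bob's domain to be $W=W_\kappa$. By (a), $T$ defines an $\eta$-tilt of $M$. Elements of $W$ have polynomial length. The vector $T(x,w)$ is obtained by applying at most $\kappa$ affine maps with explicit rational coefficients, so it is computable in polynomial time.

### 3.2 The protocol

*Proof of Theorem 1.* We first describe the protocol of [7] with a dealer. Let $r=\lceil\kappa/\lambda\rceil$.

1. Alice samples $a_0\sim\Phi_x$, and Bob samples $b_0\sim\Psi_{\bar w}$. They give $x$ and $w$ to the dealer. An invalid input counts as an abort.
2. The dealer picks $i^*\ge1$ with $\Pr[i^*=i]=\lambda(1-\lambda)^{i-1}$. For $1\le i<i^*$ it samples $a_i\sim\Phi_x$ and $b_i\sim\Psi_{\bar w}$. It samples $a^*\sim T(x,w)$ and $b^*\sim M(x,\bar w)$, and sets $(a_i,b_i)=(a^*,b^*)$ for all $i\ge i^*$. All samples are independent.
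3. In round $i=1,\dots,r$, Bob receives $b_i$, and then Alice receives $a_i$. Either party may abort before any delivery to the other.
4. Each party outputs the last value it obtained.

The dealer is removed as in [7]. Oblivious transfer allows every efficient functionality to be computed securely with abort [15, 16]. The parties use this to obtain two-out-of-two shares of $a_1,b_1,\dots,a_r,b_r$, authenticated by one-time MACs. They open the shares in the order above, treating an invalid opening as an abort. A party's shares and keys are independent of the shared values, and forgery has negligible probability. By sequential composition [17], it therefore suffices to simulate the protocol with the dealer. We may ignore the event $i^*>r$, which has probability at most $e^{-\kappa}$. Correctness is then immediate.

Below, $J$ is uniform in $[N]$.

**Corrupted Alice.** Let $x$ be the input she gives to the dealer. The simulator picks $i^*$ and gives her fresh samples of $\Phi_x$ in the rounds before $i^*$. If she aborts before round $i^*$ begins, it submits $x^J$. In both executions Bob's output is then a sample of $\Psi_{\bar w}$, independent of her view. Otherwise it submits $x$ and uses the answer as $a^*$. Since Bob receives $b^*$ before she receives $a^*$, his output in both executions is an independent sample of $M(x,\bar w)$.

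**Corrupted Bob.** If he aborts before receiving $b_1$, the simulator submits $y^J$, and Alice's output has law $\Phi_x$ in both executions. Otherwise let $w$ be his input. The simulator picks $i^*$ and gives him fresh samples of $\Psi_{\bar w}$ in the rounds before $i^*$.

- If he aborts on receiving $b_i$ with $i<i^*$, the simulator submits $(J,w,b_i)^{[\kappa]}$.
- If round $i^*$ is reached, it submits $w$ and uses the answer as $b^*$.

By Lemma 2(c), we may analyze the simulator as if it submitted $(J,w,b_i)$ itself, at a cost of $K4^{-\kappa}$ in statistical distance.

Fix Bob's coins. His view and $i^*$ have the same joint law in both executions. If he continues past the delivery of $a_{i^*}$, then in both executions Alice outputs an independent sample of $T(x,w)$.

It remains to consider an abort on receiving $b_i$, where $i\le i^*$. Fix values $b_1,\dots,b_{i-1}$ on which he continues and a value $b$ on which he then aborts. Condition on $i^*\ge i$ and on these first $i-1$ values. Then $i^*=i$ with probability $\lambda$. In the notation of Lemma 2(b), the event $\{b_i=b,\ i<i^*\}$ has probability $p$, and the event $\{b_i=b,\ i=i^*\}$ has probability $q$.

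In the real execution Alice outputs $a_{i-1}\sim\Phi_x$ in both cases. So the joint probabilities of $b_i=b$ and her output are given by the right side of (2). In the ideal execution they are given by the left side. The two executions therefore agree. □

### 3.3 Two consequences

**Corollary 1.** *Assume that oblivious transfer exists. Let $h\colon\{0,1\}^n\times\{0,1\}^n\to\mathbb Z$ be efficiently computable and monotone, with sensitivity one. Then an $\eta$-tilt of its geometric mechanism has a fully secure protocol with $O(\kappa n^3/\eta)$ rounds of openings. The protocol is $(\alpha,2e^{\eta-\epsilon\alpha})$-fair for every $\alpha$.*

*Proof.* Let both sequences be $0^n,\,10^{n-1},\dots,1^n$. As $j$ increases, $h(x,y^j)$ takes every integer value from $h(x,0^n)$ to $h(x,1^n)$, and $h(x,y)$ is one of these. Thus $M(x,y)$ is one of the $n+1$ components of $\Phi_x$, and likewise of $\Psi_y$. This is an $(n+1,n+1)$-tour. □

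**Corollary 2.** *Assume that oblivious transfer exists. Let $M$ be any explicit $\epsilon$-DP mechanism, and let $\xi\in(0,1)$ be an inverse polynomial. Let $M'$ output a uniform element of $\mathcal R$ with probability $\xi$ and run $M$ otherwise. Then an $\eta$-tilt of $M'$ has a fully secure protocol with $O(\kappa|\mathcal R|^2/(\eta\xi^2))$ rounds of openings.*

*Proof.* $M'$ is $\epsilon$-DP and gives every output probability at least $\xi/|\mathcal R|$. Hence any single pair of databases is a $(1,\lceil|\mathcal R|/\xi\rceil)$-tour. □

## 4 Fair two-party computation of counting queries

Corollary 2 applies to every counting query, but it returns a useless answer with inverse polynomial probability. We now determine when this can be avoided.

Fix $g\colon\Sigma\times\Gamma\to\mathbb Z^d$, independent of $\kappa$, and let $h_g(x,y)=\sum_{k=1}^ng(x_k,y_k)$. A row of a real matrix is *dominant* if it is entrywise at least as large as every other row. Dominant columns are defined in the same way.

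**Definition 6 (Dominated table).** *The table $g$ is* dominated *if, for every $\varphi\in\mathbb R^d$, the matrix $(\langle\varphi,g(s,t)\rangle)_{s,t}$ has a dominant row and a dominant column.*

For $d=1$ this asks for a largest and a smallest row, and a largest and a smallest column. The tables of AND, OR, $\min(s,t)$, and the predicate $s>t$ are dominated. So is the table $e_s+e_t$ of the pooled histogram. The table of XOR is not.

The condition differs from the absence of an embedded XOR. The predicate $s\cap t\ne\emptyset$ on subsets of $\{0,1\}$ contains an XOR and is dominated. The product $st$ on $\{0,1\}\times\{-1,1\}$ contains none and is not dominated.

**Theorem 2.** *Let $n=\omega(\log\kappa)$.*

**Claim I.** *If $g$ is dominated and oblivious transfer exists, then an $\eta$-tilt of the geometric mechanism for $h_g$ has a fully secure protocol. This protocol is $(\alpha,\,2d\,e^{\eta-\epsilon\alpha/\Delta})$-fair for every $\alpha$, where $\Delta\geq1$ is a constant bounding the $\ell_1$ distance between entries of $g$.*

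**Claim II.** *If $g$ is not dominated, there is a constant $c>0$ such that every $r$-round $(cn,\xi)$-fair protocol for $h_g$ satisfies*
$$\xi\ge\frac1{72r}-\mathrm{negl}(\kappa).$$

By Corollary 2, the inverse polynomial failure probability in Claim II can be made as small as desired by adding rounds. We do not determine the exact polynomial trade-off.

### 4.1 Dominated tables have tours

We use the following theorem of Stromquist and Woodall.

**Lemma 3 ([18]).** *Given $k$ non-atomic probability measures on an interval and $p\in[0,1]$, some union of at most $k$ subintervals has measure $p$ under each of them.*

*Proof of Claim I.* Fix $x$ and $y$, and write $t^n$ for the constant database with entry $t$. For every $\varphi$, a dominant column $t$ satisfies $\langle\varphi,h_g(x,y)\rangle\le\langle\varphi,h_g(x,t^n)\rangle$. So no hyperplane separates $h_g(x,y)$ from the points $h_g(x,t^n)$, and
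$$h_g(x,y)=\sum_{t\in\Gamma}p_t\,h_g(x,t^n)$$
for some probability vector $(p_t)$.

For each symbol $s$ occurring in $x$, consider Lebesgue measure on the union of the cells $[k-1,k)$ with $x_k=s$. We partition $[0,n)$ into sets $I_t$, for $t\in\Gamma$, so that $I_t$ has a $p_t$ fraction of each of these measures. To do so, cut off one set by Lemma 3, concatenate what remains, and repeat. This uses at most $D=2|\Sigma||\Gamma|$ cut points.

The function that equals $g(x_k,t)$ on $[k-1,k)\cap I_t$ has integral $\sum_tp_th_g(x,t^n)=h_g(x,y)$. Let $y'_k$ be the label $t$ of the first piece of the $k$th cell. At most $D$ cells are cut, so
$$\|h_g(x,y')-h_g(x,y)\|_1\le D\Delta,\qquad\text{and hence}\qquad M(x,y)\le3^D M(x,y').$$

The string $y'$ changes symbol at most $D$ times. There are at most $(n|\Gamma|)^{D+1}$ such strings, and this collection does not depend on $x$ or $y$. List them all, and join consecutive ones by paths of at most $n$ adjacent steps. Do the same on Alice's side, using dominant rows. Pad both sequences by repetition to a common length $N=n^{O(1)}$. The result is an $(N,3^DN)$-tour, so Theorem 1 applies. □

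### 4.2 All other tables force linear error

The proof runs the protocol on inputs with a correlation $\rho$ that neither party can see in its own input. In the ideal execution, a cheater can only make the honest output an affine function of $\rho$. We deduce that whenever Bob's provisional output is large, Alice's is already correct. Alice can use this to decide when to abort.

**Backup values.** A round consists of a message from Alice followed by a message from Bob. In an honest execution, let $a_i$ be what Alice would output if Bob stopped after sending $i$ messages. Define $b_i$ symmetrically. Then $a_r$ and $b_r$ are the honest outputs, and $a_0$ and $b_0$ depend only on the respective party's input and coins. Bob can compute $b_i$ and then stop after either $i-1$ or $i$ messages. Alice can compute $a_i$ and then stop after either $i$ or $i+1$ messages.

**Normalization.** The set of $\varphi$ violating Definition 6 is open, so it contains a rational vector. After exchanging the parties if necessary, which adds at most one round, we may assume that $\langle\varphi,g\rangle$ has no dominant row. It thus suffices to prove the bound with $36r$ in place of $72r$.

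Replace $g$ by an increasing rational affine image of $\langle\varphi,g\rangle$ with values in $[0,1]$. Apply the corresponding map to all outputs and backup values, and divide them by $n$, so that they estimate $h_g/n$.

**Correlated inputs.** Let $s^*(t)$ maximize $g(\cdot,t)$. For $\rho\in[0,1]$, draw the pairs $(x_k,y_k)$ independently as follows. Choose $t,t'\in\Gamma$ uniformly and independently, and set $y_k=t$. Set $x_k=s^*(t)$ with probability $\rho$, and $x_k=s^*(t')$ otherwise. Write $\Pr_\rho$ for probabilities under these inputs.

The law of a pair is affine in $\rho$, and its two marginals do not depend on $\rho$. So the conditional law of either entry given the other is also affine in $\rho$. Put
$$m(\rho)=\mathbb E_\rho[g(x_k,y_k)],\qquad m^*=\max_s\mathbb E_t[g(s,t)],\qquad\gamma=m(1)-m^*.$$
Since no row is dominant, $\gamma>0$. Since $m(0)\le m^*$, the slope of $m$ lies in $[\gamma,1]$.

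Let $\delta=\gamma^3/400$. Choose $c$ so that an error of $cn$ becomes at most $\delta/2$ after normalization. Let
$$\zeta=\xi+2e^{-\delta^2n/2}+\mathrm{negl}(\kappa).$$
We will use finitely many intervals, all with fixed rational or infinite endpoints. We will also use finitely many adversaries, which take round numbers as advice. One negligible function therefore covers all the simulation errors. By correctness and Hoeffding's inequality,
$$\Pr_\rho[|a_r-m(\rho)|>\delta]\le\zeta,\qquad\Pr_\rho[|b_r-m(\rho)|>\delta]\le\zeta.\tag{4}$$

For an interval $I$, let $I^\delta$ denote its closed $\delta$-neighborhood.

**Lemma 4.** *Fix an efficient strategy for one party, and let $z$ be the other party's output. There is a random affine function $\Lambda\colon[0,1]\to[0,1]$, whose law does not depend on $\rho$, such that for every $\rho$ and each interval $I$ as above,*
$$\Pr[\Lambda(\rho)\in I^\delta]\ge\Pr_\rho[z\in I]-\zeta,\qquad\Pr_\rho[z\in I^\delta]\ge\Pr[\Lambda(\rho)\in I]-\zeta.$$
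*If the corrupted party is Alice, then $\Lambda(\rho)\le m^*+\rho$ always.*

*Proof.* Suppose Alice is corrupted, and let $x'$ be the database underlying her simulator's submission. The simulator chooses it knowing only $x$, so the law of $(x,x')$ does not depend on $\rho$. Given $(x,x')$, the entries $y_k$ are independent, each with its conditional law given $x_k$. Therefore
$$\Lambda(\rho)=\mathbb E_\rho[h_g(x',y)/n\mid x,x']$$
is affine in $\rho$. By Hoeffding's inequality and Definition 3, Bob's ideal output is within $\delta$ of $\Lambda(\rho)$ except with probability $\xi+2e^{-\delta^2n/2}$. Membership in an interval is efficiently testable, so both inequalities follow from full security. The case of a corrupted Bob is symmetric.

At $\rho=0$, each $y_k$ is uniform and independent of $(x,x')$, so $\Lambda(0)\le m^*$. An affine map from $[0,1]$ to itself has slope at most one in absolute value, which gives the last assertion. □

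Set
$$\tau=m(1)-\gamma/2,\qquad\delta'=19\delta/\gamma<\gamma^2/16 .$$

**Lemma 5.** *For every $\rho$, every $0\le k<r$, and $i\in\{k,k+1\}$,*
$$\Pr_\rho\bigl[b_i>\tau\ \text{ and }\ |a_k-m(\rho)|>\delta'\bigr]\le7\zeta.$$
*Moreover, $\Pr_\rho[b_0>\tau]\le\zeta$.*

*Proof.* Apply Lemma 4 to the Alice who always stops after $i$ messages. Since $m^*+\gamma/4+\delta\le\tau$, we get
$$\Pr_\rho[b_i>\tau]\le\zeta\qquad\text{for }\rho\in\{0,\gamma/4\}.\tag{5}$$
The law of $b_0$ does not depend on $\rho$. This proves the last assertion and the case $i=0$.

For $i\ge1$, let Bob play honestly, except that if $b_i>\tau$ he stops after $k$ messages. Let $\Lambda$ be the function that Lemma 4 assigns to this strategy. At each of $\rho=0$ and $\rho=\gamma/4$, by (4) and (5), Alice's output is within $\delta$ of $m(\rho)$ except with probability $2\zeta$. So, except with probability $6\zeta$, we have $|\Lambda-m|\le2\delta$ at both points.

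The function $\Lambda-m$ is affine. On this event, therefore, $|\Lambda-m|\le2\delta+16\delta/\gamma\le18\delta/\gamma$ on all of $[0,1]$. By Lemma 4 again, for every $\rho$, Alice's output is within $\delta'$ of $m(\rho)$ except with probability $7\zeta$. When $b_i>\tau$, that output is $a_k$. □

*Proof of Claim II.* Let
$$\rho_1=1-\gamma/8,\qquad\tau'=m(1)-\gamma/4,\qquad q_i=\Pr_{\rho_1}[b_i>\tau'].$$
By Lemma 5, $q_0\le\zeta$. By (4) and $m(\rho_1)\ge m(1)-\gamma/8$, we have $q_r\ge1-\zeta$. We show that consecutive $q_i$ are close.

Fix $0\le k<r$ and $i\in\{k,k+1\}$. Let $G$ be the event $|a_k-m(1)|\le\delta'$, which does not depend on $i$. Let Alice play honestly to the end if $G$ occurs, and stop after $i$ messages otherwise. Bob's output $z$ is then $b_r$ on $G$ and $b_i$ off $G$. We compute $\Pr_{\rho_1}[z>\tau']$ in two ways.

First, at $\rho=1$, inequality (4) and Lemma 5 give
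$$\Pr_1[z\ge m(1)-\delta]\ge\Pr_1[G]-\zeta,\qquad\Pr_1[z\le\tau]\ge1-\Pr_1[G]-7\zeta.$$
For the function $\Lambda$ of this strategy, $|\Lambda(\rho_1)-\Lambda(1)|\le\gamma/8$. Applying Lemma 4 at $1$ and then at $\rho_1$ yields
$$\Pr_{\rho_1}[z\ge m(1)-\gamma/8-3\delta]\ge\Pr_1[G]-3\zeta,$$
$$\Pr_{\rho_1}[z\le\tau+\gamma/8+2\delta]\ge1-\Pr_1[G]-9\zeta.$$
The threshold $\tau'$ lies strictly between these two thresholds. Hence
$$\bigl|\Pr_{\rho_1}[z>\tau']-\Pr_1[G]\bigr|\le9\zeta.\tag{6}$$

Second, by the definition of $z$,
$$\Pr_{\rho_1}[z>\tau']=\Pr_{\rho_1}[G]+q_i-\Pr_{\rho_1}[G,\ b_r\le\tau']-\Pr_{\rho_1}[G,\ b_i>\tau'].$$
The third term on the right is at most $\zeta$. Since $m(1)-m(\rho_1)\ge\gamma^2/8>2\delta'$, the event $G$ implies $|a_k-m(\rho_1)|>\delta'$. So the fourth term is at most $7\zeta$ by Lemma 5. Combining this with (6),
$$\Bigl|q_i-\bigl(\Pr_1[G]-\Pr_{\rho_1}[G]\bigr)\Bigr|\le17\zeta .$$

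This holds for both $i=k$ and $i=k+1$, so $|q_{k+1}-q_k|\le34\zeta$. Summing over $k$ gives $1-2\zeta\le34r\zeta$, and thus $\zeta\ge1/(36r)$. Since $n=\omega(\log\kappa)$, the difference $\zeta-\xi$ is negligible. □

### 4.3 The geometric mechanism must be modified

Finally, we show that the tilt in our positive results cannot be replaced by the geometric mechanism itself. Write $|x|$ for the Hamming weight of $x$.

**Theorem 3.** *Let $F$ be a functionality on $\{0,1\}^n\times\{0,1\}^n$, without tags, whose output distribution depends only on $(|x|,|y|)$. Suppose that each output is within $\alpha\ge1$ of $|x|+|y|$ with probability at least $3/4$. If $F$ has a fully secure protocol, then $\alpha\ge\sqrt{n+1}/9$ for all large $\kappa$.*

*Proof.* Choose $k\ge(n+1)/(3\alpha)$ weights that are pairwise more than $2\alpha$ apart. Give Alice the $s$th weight and Bob the $t$th, for independent uniform $s,t\in[k]$. Each party subtracts its own weight from its output and rounds to the nearest chosen weight. This gives Alice a pair $A=(s,\hat t)$ and Bob a pair $B=(\hat s,t)$.

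Let $Q$ be the $k^2\times k^2$ matrix of the joint law of $(A,B)$ under $F$. Its trace is at least $1/2$. Its entries sum to one and are at most $1/k^2$, because $(A,B)$ determines $(s,t)$. So its Frobenius norm is at most $1/k$.

Let $E$ be the space of functions $f\colon[k]^2\to\mathbb R$ such that $\mathbb E[f(A)]=0$ for each fixed weight that Bob may submit, and $\mathbb E[f(B)]=0$ for each fixed weight that Alice may submit. Its codimension is at most $2n+2$.

Take $f\in E$ of unit Euclidean norm, so that $|f|\le1$. Its table, rounded to $\kappa$ bits, can serve as advice. By full security, the mean of $f$ at the honest party's pair is negligible under every efficient attack, uniformly in $f$.

Let $A_i$ and $B_i$ be the pairs obtained from the backup values. Let Bob stop after $i$ messages with probability $(1+f(B_i))/2$, and after $i-1$ messages otherwise. Comparing this with the attack that uses probability $1/2$ shows that
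$$\mathbb E\bigl[f(B_i)\,(f(A_i)-f(A_{i-1}))\bigr]$$
is negligible. The corresponding attacks by Alice show that $\mathbb E[f(A_{i-1})(f(B_i)-f(B_{i-1}))]$ is negligible. Also $\mathbb E[f(A_0)f(B_0)]$ is negligible, since $A_0$ and $B_0$ are independent. Summing over the rounds and using correctness, $f^{\mathsf T}Qf$ is negligible.

Now compute the trace of $Q$ in an orthonormal basis that extends a basis of $E$. By the Cauchy–Schwarz inequality,
$$\tfrac12\le k^2\,\mathrm{negl}(\kappa)+\sqrt{2n+2}\,/\,k.$$
Hence $k\le3\sqrt{n+1}$ for large $\kappa$, and the bound on $\alpha$ follows. □

## References

1. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC 2006
2. Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., Naor, M.: Our data, ourselves: Privacy via distributed noise generation. In: EUROCRYPT 2006
3. Beimel, A., Nissim, K., Omri, E.: Distributed private data analysis: Simultaneously solving how and what. In: CRYPTO 2008
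4. Mironov, I., Pandey, O., Reingold, O., Vadhan, S.: Computational differential privacy. In: CRYPTO 2009
5. McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., Vadhan, S.: The limits of two-party differential privacy. In: FOCS 2010
6. Cleve, R.: Limits on the security of coin flips when half the processors are faulty. In: STOC 1986
7. Gordon, S.D., Hazay, C., Katz, J., Lindell, Y.: Complete fairness in secure two-party computation. J. ACM **58**(6) (2011)
8. Asharov, G.: Towards characterizing complete fairness in secure two-party computation. In: TCC 2014
9. Asharov, G., Beimel, A., Makriyannis, N., Omri, E.: Complete characterization of fairness in secure two-party computation of Boolean functions. In: TCC 2015
10. Daza, V., Makriyannis, N.: Designing fully secure protocols for secure two-party computation of constant-domain functions. In: TCC 2017
11. Gordon, S.D., Katz, J.: Partial fairness in secure two-party computation. In: EUROCRYPT 2010
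12. Agrawal, S., Prabhakaran, M.: On fair exchange, fair coins and fair sampling. In: CRYPTO 2013
13. Makriyannis, N.: On the classification of finite Boolean functions up to fairness. In: SCN 2014
14. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. In: STOC 2009
15. Kilian, J.: Founding cryptography on oblivious transfer. In: STOC 1988
16. Goldreich, O.: Foundations of Cryptography, Volume 2: Basic Applications. Cambridge University Press (2004)
17. Canetti, R.: Security and composition of multiparty cryptographic protocols. J. Cryptology **13**(1) (2000) 143–202
18. Stromquist, W., Woodall, D.R.: Sets on which several measures agree. J. Math. Anal. Appl. **108** (1985) 241–248
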